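# The Price of Resource Monotonicity for Group-Blind Equalized Odds

Claude

*Autonomous unpublished manuscript*

## Abstract

A scarce resource can be handed out along a waiting list only if the allocation algorithm is resource monotone, meaning that additional units never hurt anyone. Gölz, Kahng, and Procaccia showed that this axiom costs nothing under equalized odds, provided that groups are disjoint and the algorithm may use each agent's group. We determine its cost without these provisions, for binary labels and algorithms that know the group composition of each set of indistinguishable agents.

Suppose that true positive rates, and likewise false positive rates, must agree across groups up to a ratio $\rho$. For every $\rho\in[0.72,1)$, the largest fraction of the optimal efficiency under exact equalized odds that a resource-monotone algorithm can guarantee at all budgets is exactly
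$$\frac{\rho}{\ln\frac1{1-\rho}}.$$
For $\rho=4/5$, this is about $0.497$. The guarantee holds for any number of hidden or overlapping groups, and it is tight when the number of groups is unrestricted. Two hidden groups already force the same asymptotics as $\rho\to1$. If equalized odds must hold exactly, the best guarantee over a range of budgets on which the optimum grows by a factor of at most $R$ is exactly $1/(1+\ln R)$. With three labels, no constant guarantee is possible for any $\rho>0$.

## 1 Introduction

Those who decide who gets a scholarship, a loan, or a medical appointment often do not know how many they will be able to offer. They rank the applicants and work down the list. A fair classifier, by contrast, is optimized for one operating point. If the budget grows and the classifier is recomputed, it may reject people whom it previously accepted. How much is lost by insisting on one list that is fair wherever it is cut?

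Gölz, Kahng, and Procaccia [9] asked this question for equalized odds [11], in the language of fair division. They proved that the optimal equalized-odds efficiency can be reached at every budget by a *resource-monotone* algorithm. Their construction treats each group separately, steering it along a common curve of true and false positive rates.

That construction needs disjoint groups, and it needs to use each applicant's group. In many applications, the protected attribute is unavailable at decision time, or its use is prohibited [12]. In others, each applicant belongs to several protected groups. For a single budget, neither complication matters much, since the best equalized-odds allocation is still the solution of a linear program. Across budgets, we will see that they change the answer.

### 1.1 Our Approach and Results

We allow arbitrary groups, and we let the algorithm relax equalized odds by a ratio $\rho$. The case $\rho=4/5$ applies the familiar four-fifths test to true and false positive rates. Write
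$$c(\tau):=\frac{\tau}{\ln\frac1{1-\tau}}\qquad(0<\tau<1).$$

Our main result, for binary labels and $\rho\in[0.72,1)$, is that the best worst-case approximation to the optimal equalized-odds efficiency is exactly $c(\rho)$ (Theorems 1 and 2).

| Ratio $\rho$ | 0.8 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|
| Best guarantee (rounded) | 0.497 | 0.391 | 0.317 | 0.215 |

The guarantee depends on neither the number of agents nor the number of groups, and it holds for every group separately. The algorithm accumulates optimal allocations for increasing budgets and truncates the sum at one unit per agent. The matching impossibility uses many disjoint groups that the algorithm cannot tell apart, and it holds regardless of computational power.

Three further results delimit this theorem.

- Under exact equalized odds, the best guarantee on a range of budgets over which the optimum grows by a factor of at most $R$ is $1/(1+\ln R)$. This is tight for two hidden groups (Theorem 3).
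- With tolerance $\varepsilon\to0$, additive or multiplicative, the best guarantee is $(1+o(1))/\ln(1/\varepsilon)$, whether there are two hidden groups or arbitrarily many (Theorem 4).
- With three labels, no constant guarantee is possible for any $\rho>0$, even with two disjoint and visible groups (Proposition 5).

### 1.2 Related Work

The closest work is that of Gölz et al. [9], from whom we take the model, the axiom, and the use of a convex curve of optimal rates. Fair classifiers that do not use the protected attribute at decision time are constructed by Agarwal et al. [1], and ratio constraints on error rates are studied by Celis et al. [6]. Bachmat and Livni Navon [3] bound the price of fairness under a capacity constraint. These three papers treat one operating point at a time. Work on fair ranking does constrain many prefixes at once, for instance by representation [10] or by equal opportunity [13], but these algorithms use the group of each candidate.

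Incremental maximization [4, 8, 5] seeks nested solutions that are nearly optimal for every cardinality. Its objectives are monotone, so a union of solutions is at least as good as each of them. In our problem, the union of two fair allocations can be unfair.

Weighting solutions uniformly on a logarithmic scale is a standard idea, which we borrow from randomized online bidding [7]. The expression $c(\rho)$ is the fraction retained when a number is rounded down to a randomly shifted power of $1/(1-\rho)$, a device used in the buyback problem [2]. The expression $1+\ln R$ is familiar from online knapsack [14]. Our contribution is to show that this weighting approximately preserves all equalized-odds constraints at once, and that no other algorithm has a better guarantee.

## 2 Our Model

There are $n$ agents, each with an unobserved label, positive or negative. The agents are partitioned into a set $B$ of *buckets*, and the algorithm must treat agents in the same bucket alike. Bucket $i$ contains $n_i\ge1$ agents, of whom $p_i$ are positive in expectation. Let $P=\sum_ip_i$ and $N=n-P$.

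There is a finite family of *groups*. The algorithm knows the expected numbers $p_{g,i}$ and $\nu_{g,i}$ of positive and negative members of group $g$ in bucket $i$. Each group has a nonzero expected number of members with each label. A bucket may mix members of several groups, in which case we call the groups *hidden*. Groups may also overlap. We assume only that some subfamily partitions the population; for example, the whole population may be one of the groups. The setting of [9] is the case of disjoint groups in which every bucket lies inside one group.

An *allocation* is a vector $x\in[0,1]^B$, where $x_i$ is the probability that an agent in bucket $i$ receives a unit. Its *size* is $|x|=\sum_in_ix_i$, and its *efficiency* is $\operatorname{eff}(x)=\sum_ip_ix_i$. The true and false positive rates of group $g$ are
$$\operatorname{TPR}_g(x)=\frac{\sum_ip_{g,i}x_i}{\sum_ip_{g,i}},\qquad \operatorname{FPR}_g(x)=\frac{\sum_i\nu_{g,i}x_i}{\sum_i\nu_{g,i}}.$$
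Let $w(x)=\min_g\operatorname{TPR}_g(x)$. Since some groups partition the population, we have $\operatorname{eff}(x)\ge P\,w(x)$ and
$$P\min_g\operatorname{TPR}_g(x)+N\min_g\operatorname{FPR}_g(x)\;\le\;|x|\;\le\;P\max_g\operatorname{TPR}_g(x)+N\max_g\operatorname{FPR}_g(x).\tag{1}$$

For $\rho\in(0,1]$, an allocation is *$\rho$-fair* if, for all groups $g$ and $g'$,
$$\operatorname{TPR}_g(x)\ge\rho\operatorname{TPR}_{g'}(x)\quad\text{and}\quad\operatorname{FPR}_g(x)\ge\rho\operatorname{FPR}_{g'}(x).$$
Thus, $1$-fairness is *equalized odds*. Moving $x$ along a straight line toward $\mathbf 0$ or toward the all-ones vector $\mathbf 1$ preserves $\rho$-fairness. In particular, a $\rho$-fair allocation of size at most $k\le n$ can be increased to one of size exactly $k$.

Let $\operatorname{OPT}(k)$ be the largest efficiency of an equalized-odds allocation of size $k$. To allow for relaxed benchmarks, let $W_\sigma(k)$ be the largest value of $w(x)$ over $\sigma$-fair allocations of size $k$. Both functions are nondecreasing, and $\operatorname{OPT}(k)=P\,W_1(k)$.

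Given an instance, an allocation algorithm produces a *schedule* $x(0),\dots,x(n)$ with $|x(k)|=k$. The schedule is $\rho$-fair if all its allocations are, and *resource monotone* if $x(k)\le x(k+1)$ in every coordinate. A resource-monotone schedule can be implemented as a random waiting list. Indeed, its increments form a doubly stochastic matrix of agents and positions, which is a mixture of permutations by the Birkhoff–von Neumann theorem.

With hidden groups, optimality and resource monotonicity conflict even for twelve agents:

| Bucket | Positives, Group 1 | Positives, Group 2 | Negatives, Group 1 | Negatives, Group 2 |
|---|---|---|---|---|
| 1 | 1 | 0 | 0 | 0 |
| 2 | 0 | 1 | 0 | 0 |
| 3 | 2 | 1 | 1 | 1 |
| 4 | 0 | 1 | 2 | 2 |

Here, equalized odds says that $x_1+x_3=x_2+x_4$. Under this condition, the efficiency is $2x_1+4x_3$ and the size is $6x_1+10x_3-4x_2$. For $k=2$, the only optimum is $(1,1,0,0)$. For $k=6$, we have $6x_1+10x_3\le10$, so the only optimum is $(0,1,1,0)$. Tripling the budget costs the agent in Bucket 1 her unit.

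## 3 Combining Equalized Odds with Resource Monotonicity

### 3.1 Approximate Equalized Odds

We state the guarantee against a benchmark with an arbitrary tolerance $\sigma$. The main case is $\sigma=1$.

**Theorem 1.** *Let $0<\rho<\sigma\le1$ and $\tau=\rho/\sigma$, and suppose that $\ln\frac1{1-\tau}\ge\frac1\sigma$. Every instance has a resource-monotone, $\rho$-fair schedule such that, for all $k$,*
$$w(x(k))\ge c(\tau)\,W_\sigma(k).$$
*In particular, for $\rho\in[1-1/e,1)$, there is such a schedule with $\operatorname{eff}(x(k))\ge c(\rho)\operatorname{OPT}(k)$ for all $k$.*

We sketch the idea for $\sigma=1$ and give the formal proof in Appendix A. Let $x^s$ be a smallest equalized-odds allocation with true positive rate $s$, and let $L=\ln\frac1{1-\rho}$. The algorithm follows the curve
$$y(\beta)=\min\Big\{\mathbf 1,\ \frac1L\int_0^\beta x^s\,\frac{ds}{s}\Big\},$$
where the minimum is coordinatewise. Before truncation, all groups have the same rates. The part of the integral over $[(1-\rho)\beta,\beta]$ has total weight one, so it survives truncation. By convexity of the optimal curve, this part accounts for at least a $\rho$ fraction of both rates of every group.

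Could an algorithm do better by inspecting the groups and repairing imbalances as they arise? In the worst case, it cannot.

**Theorem 2.**

*(a) Let $0<\rho<\sigma\le1$ and $\gamma>c(\rho/\sigma)$. There is an instance on which every resource-monotone, $\rho$-fair schedule has $w(x(k))<\gamma\,W_\sigma(k)$ for some $k$.*

*(b) Let $\rho\in[0.72,1)$ and $\gamma>c(\rho)$. There is an instance on which every resource-monotone, $\rho$-fair schedule has $\operatorname{eff}(x(k))<\gamma\operatorname{OPT}(k)$ for some $k$.*

*In both cases, the groups are disjoint and hidden, and their number depends on the parameters.*

The proof is in Appendix B.2. Since $c(\tau)\to0$ as $\tau\to1$, part (a) also shows why the algorithm needs more tolerance than its benchmark. If both have the same tolerance, however generous, no constant fraction of $W_\sigma$ can be guaranteed.

For rational inputs, a schedule as in Theorem 1 can be computed in time polynomial in $n$ and the input size. Each $W_\sigma(k)$ is the value of a linear program. Given these values, all requirements on the schedule are linear, and the theorem shows that they are feasible.

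### 3.2 Exact Equalized Odds and Two Groups

If equalized odds must hold exactly, the price depends on how uncertain the budget is.

**Theorem 3.** *Let $R\ge1$. Consider an instance and budgets $1\le k_-\le k_+\le n$ with $\operatorname{OPT}(k_+)\le R\operatorname{OPT}(k_-)$. There is a resource-monotone schedule that satisfies equalized odds at every budget and has*
$$\operatorname{eff}(x(k))\ge\frac{\operatorname{OPT}(k)}{1+\ln R}\qquad\text{for }k_-\le k\le k_+.$$
*No larger fraction can be guaranteed, even with two disjoint hidden groups.*

Two groups also suffice for the asymptotics of Theorem 2. Call an allocation *$\varepsilon$-close* if the true positive rates of any two groups differ by at most $\varepsilon$, and likewise for false positive rates. Every $(1-\varepsilon)$-fair allocation is $\varepsilon$-close.

**Theorem 4.** *As $\varepsilon\to0$, the largest fraction of $\operatorname{OPT}(k)$ that resource-monotone, $\varepsilon$-close schedules can guarantee for all instances and budgets is $(1+o(1))/\ln(1/\varepsilon)$. The same holds for $(1-\varepsilon)$-fair schedules. Both statements remain true for the class of instances with two disjoint hidden groups.*

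Both theorems are proved in Appendix B.3.

### 3.3 More Than Two Labels

Theorem 1 uses the fact that, with two labels, size and efficiency determine both equalized rates. Suppose instead that there are three labels, $+$, $-$, and $\circ$. Efficiency still counts the selected agents labeled $+$. An allocation is $\rho$-fair if, for each label, the selection rates of agents with that label agree across groups up to the ratio $\rho$. As before, $\operatorname{OPT}$ refers to $1$-fair allocations.

**Proposition 5.** *With three labels, for all $\rho\in(0,1]$ and $\gamma>0$, there is an instance on which every resource-monotone, $\rho$-fair schedule has $\operatorname{eff}(x(k))<\gamma\operatorname{OPT}(k)$ for some $k$. The instance has two disjoint groups, and each bucket lies inside one group.*

The proof is in Appendix B.4.

## 4 Discussion

When groups are disjoint and visible, a waiting list can satisfy equalized odds at no further cost. When they are hidden, it may lose an unbounded factor in efficiency. For binary labels, a fixed tolerance reduces this loss to a constant, however many groups are protected. The constant deteriorates only logarithmically as the tolerance shrinks.

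Our bounds concern the worst case. The hard instances have very large populations and budgets that span many orders of magnitude, so the best schedule for a given dataset may do much better. We have not determined the exact efficiency guarantee for $\rho<0.72$, or for fixed $\rho$ and a fixed number of groups.

# Appendix

## A Formal Proof of Theorem 1

Set $\theta=1-\tau$ and $L=\ln(1/\theta)$, so that $\sigma L\ge1$ and $c(\tau)=\tau/L$.

We begin by choosing the allocations to be accumulated. Consider the polytope of triples $(x,\beta,\alpha)\in[0,1]^B\times[0,1]^2$ such that, for all $g$,
$$\beta\le\operatorname{TPR}_g(x)\le\beta/\sigma\quad\text{and}\quad\alpha\le\operatorname{FPR}_g(x)\le\alpha/\sigma.$$
It contains $(\beta\mathbf 1,\beta,\beta)$ for every $\beta\in[0,1]$. Let $f(\beta)$ be the smallest feasible $\alpha$ for a given $\beta$. The graph of $f$ is the lower boundary of a projection of the polytope. Hence, $f$ is convex and piecewise linear, with $0\le f(\beta)\le\beta$. In particular, $f(s)/s$ is nondecreasing on $(0,1]$.

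At the breakpoints and endpoints $s$ of $f$, choose $x^s$ such that $(x^s,s,f(s))$ lies in the polytope, taking $x^0=\mathbf 0$. Interpolate linearly in between. By convexity, $(x^s,s,f(s))$ lies in the polytope for all $s\in[0,1]$.

For a budget $k$, take a $\sigma$-fair allocation $x^*$ of size $k$ that attains $\beta=W_\sigma(k)$. The triple $(x^*,\beta,\min_g\operatorname{FPR}_g(x^*))$ is feasible. By the first inequality in (1),
$$P\beta+Nf(\beta)\le k\qquad\text{for }\beta=W_\sigma(k).\tag{2}$$

For $\beta\in[0,1]$, define
$$y(\beta)=\min\Big\{\mathbf 1,\ \frac1L\int_0^\beta x^s\,\frac{ds}s\Big\}.$$
The integral is finite because $x^s$ is linear near $0$. The curve $y$ is continuous and nondecreasing, and $y(0)=\mathbf 0$. For $\beta>0$, we have $\frac1L\int_{\theta\beta}^\beta\frac{ds}s=1$. The part of the integral over $[\theta\beta,\beta]$ is therefore an average of allocations, and is at most $\mathbf 1$. This gives
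$$\frac1L\int_{\theta\beta}^\beta x^s\,\frac{ds}s\;\le\;y(\beta)\;\le\;\frac1L\int_0^\beta x^s\,\frac{ds}s.$$

All rates are linear with nonnegative coefficients. Thus, for every group $g$,
$$\frac{\tau\beta}L\;\le\;\operatorname{TPR}_g(y(\beta))\;\le\;\frac{\beta}{\sigma L},\tag{3}$$
$$\frac1L\int_{\theta\beta}^\beta\frac{f(s)}s\,ds\;\le\;\operatorname{FPR}_g(y(\beta))\;\le\;\frac1{\sigma L}\int_0^\beta\frac{f(s)}s\,ds.\tag{4}$$

The ratio of the two bounds in (3) is $\tau\sigma=\rho$. Since $f(s)/s$ is nondecreasing, the last $\tau$ fraction of $[0,\beta]$ carries at least a $\tau$ fraction of its integral. So the lower bound in (4) is also at least $\rho$ times the upper bound, and $y(\beta)$ is $\rho$-fair.

How many units does $y(\beta)$ use? The upper bound in (4) is at most $f(\beta)/(\sigma L)$. The second inequality in (1) now yields
$$|y(\beta)|\le\frac{P\beta+Nf(\beta)}{\sigma L}\le P\beta+Nf(\beta).$$
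By (2), it follows that $|y(W_\sigma(k))|\le k$.

Lemma 6 below turns $y$ into a resource-monotone, $\rho$-fair schedule with $x(k)\ge y(W_\sigma(k))$. By (3), this schedule has $w(x(k))\ge c(\tau)W_\sigma(k)$. For $\sigma=1$, the condition $L\ge1$ reads $\rho\ge1-1/e$, and multiplying by $P$ gives the efficiency guarantee. □

**Lemma 6.** *Let $y$ be a continuous, coordinatewise nondecreasing curve of $\rho$-fair allocations, defined on a compact interval. There is a resource-monotone, $\rho$-fair schedule such that $x(k)\ge y(\beta)$ whenever $|y(\beta)|\le k$.*

*Proof.* Join $\mathbf 0$ to the start of $y$, and the end of $y$ to $\mathbf 1$, by line segments. The extended curve is continuous, nondecreasing, and $\rho$-fair. Its sizes cover $[0,n]$. Any two of its points are coordinatewise comparable, and all $n_i$ are positive, so its points are ordered by size. Let $x(k)$ be its unique point of size $k$. □

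## B Inapproximability

### B.1 A Family of Instances

Fix an integer $T\ge1$. Our instances with binary labels have two buckets $A_s$ and $B_s$ at each *level* $s=1,\dots,T$, and one bucket $Z$ at level $T+1$. We write $a_s$, $b_s$, and $x_Z$ for the corresponding entries of an allocation. The next lemma lets us prescribe the true positive rates while making the levels affordable one at a time.

**Lemma 7.** *Let $u_1,\dots,u_m$ be linear forms in $(a,b)$ with nonnegative rational coefficients, and suppose that $D=\max_gu_g(\mathbf 1)>0$. For every integer $M\ge m$, there is an instance $I_M$ with $m$ disjoint groups, together with integer budgets $k_1<\dots<k_T$, such that:*

1. *Every allocation $x$ gives all groups the same false positive rate, and*
$$\operatorname{TPR}_g(x)=\frac{u_g(x)}D+\Big(1-\frac{u_g(\mathbf 1)}D\Big)x_Z.$$
2. *Every allocation satisfies $|\operatorname{eff}(x)/P-\operatorname{TPR}_1(x)|\le m/M$.*
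3. *Every allocation that vanishes above level $t$ has size at most $k_t$.*
4. *In an allocation of size $k_t$, every entry above level $t$ is at most $(2T+2)/M$.*

*Proof.* We first use rational masses of agents. Group 1 has a mass $1$ of positives, and every other group has a mass $1/M$. The fraction of group $g$'s positives in $A_s$ or $B_s$ is the corresponding coefficient of $u_g$ divided by $D$. Its remaining positives go into $Z$. Each bucket at level $s$ also receives a mass $M^s$ of negatives, split equally among the groups. This gives Properties 1 and 2.

Let $k_t$ be the total mass at levels up to $t$, which gives Property 3. We have $k_t\le2+2TM^t$, while each higher bucket has mass at least $M^{t+1}$. This gives Property 4. Finally, multiply all masses and budgets by a common denominator. □

Suppose that we are given a resource-monotone schedule for each $I_M$. By compactness, there is a subsequence of $M\to\infty$ along which $x(k_t)$ converges for every $t$. We call the limits $x^1,\dots,x^T$ a *limit profile*, and denote their entries by $a_s^t$ and $b_s^t$.

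A limit profile satisfies $x^1\le\dots\le x^T$, and $x^t$ vanishes above level $t$. Along the subsequence,
$$\operatorname{TPR}_g(x(k_t))\to\frac{u_g(x^t)}D\quad\text{and}\quad\frac{\operatorname{eff}(x(k_t))}P\to\frac{u_1(x^t)}D.$$
Fairness constraints and approximation guarantees therefore pass to the limit.

All our forms are built as follows. Fix a rational $q>1$, and let $\beta_s=q^s$ for $s=1,\dots,T$. For a rational sequence $0=h_0\le h_1\le\dots\le h_T$ with $h_s\le\beta_s$, set
$$u[h](x)=\sum_{s=1}^T(\beta_s-h_s)\,a_s+\sum_{s=1}^T(h_s-h_{s-1})\,b_s.$$
Let $z^t$ be the allocation that fully serves $A_t$ and $B_1,\dots,B_t$, and nobody else. Its size is at most $k_t$, and telescoping gives
$$u[h](z^t)=\beta_t\qquad\text{for every }h.\tag{5}$$

### B.2 Proof of Theorem 2

A counterexample for a smaller $\rho$ and a larger $\sigma$ is also a counterexample for the original parameters. Since $c$ is continuous, we may assume that $\rho$ and $\sigma$ are rational. For part (b), we take $\sigma=1$ and keep $\rho\ge0.72$. Set $\tau=\rho/\sigma$, $\theta=1-\tau$, and $L=\ln(1/\theta)$. We write $v_+=\max\{v,0\}$.

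**The groups.** Define the following forms $u[h]$, where $t$ ranges over $1,\dots,T$.

| Form | $h_s$ for $s\ge1$ |
|---|---|
| $u^{\mathrm{nest}}$ | $\beta_s$ |
| $u^{\mathrm{add}}$ | $0$ |
| $u_t^{\mathrm{low}}$ | $\min\{\beta_s,\ \theta\beta_t\}$ |
| $u_t^{\mathrm{high}}$ | $\min\{\beta_s,\ (\beta_s-\theta\beta_t)_+/\tau\}$ |

Apply Lemma 7 to $u^{\mathrm{nest}}$ (as Group 1), $u^{\mathrm{add}}/\sigma$, and all $u_t^{\mathrm{low}}$ and $u_t^{\mathrm{high}}$. By (5), the allocation $z^t$ is $\sigma$-fair, and so $W_\sigma(k_t)\ge\beta_t/D$. In part (b), this means that $\operatorname{OPT}(k_t)\ge P\beta_t/D$.

Suppose that, for all choices of $q$, $T$, and $M$, the instance has a resource-monotone, $\rho$-fair schedule with guarantee $\gamma$. We will show that $\gamma\le\tau/L$. For fixed $q$ and $T$, take a limit profile.

**A multiplier.** Let
$$\mu=\frac{\sum_{j\ge0}(q^{-j}-\theta)_+}{\sum_{j\ge0}q^{-j}}\quad\text{and}\quad\lambda=\frac{\mu}{\tau-\mu}.$$
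For $v\in(0,1]$, we have $(v-\theta)_+\le\tau v$, with equality only at $v=1$. Thus, $0<\mu<\tau$ and $\lambda>0$.

After multiplication by $\ln q$, both sums in $\mu$ are Riemann sums for the measure $dv/v$ on $(0,1]$. As $q\downarrow1$, it follows that $\mu\to\int_\theta^1(v-\theta)\frac{dv}v=\tau-\theta L$. Consequently,
$$(1+\lambda)\,\theta\to\frac\tau L\quad\text{and}\quad\lambda\to\frac{e^L-1}L-1.\tag{6}$$
The function $(e^L-1)/L$ is increasing. At $\tau=0.72$, we have $e^L-1=18/7>2.57$ and $L<1.28$, so its value exceeds $2$. In part (b), we may therefore restrict attention to $q$ so close to $1$ that $\lambda\ge1$.

**One budget at a time.** Fix $t$, and evaluate all forms at $x^t$. Fairness gives
$$u_t^{\mathrm{low}}-\tau u^{\mathrm{add}}\ge0.\tag{7}$$
We claim that, in both parts of the theorem,
$$\gamma\beta_t\le u_t^{\mathrm{low}}+\lambda\,\big(u_t^{\mathrm{low}}-\tau u^{\mathrm{add}}\big).\tag{8}$$
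In part (a), the guarantee says that $\gamma\beta_t\le u_t^{\mathrm{low}}$, and (8) follows from (7).

For part (b), note that $(\beta_s-\theta\beta_t)_+\le\tau\beta_s$ whenever $s\le t$. Hence, the sequences defining $u_t^{\mathrm{low}}$ and $u_t^{\mathrm{high}}$ satisfy $h_s^{\mathrm{low}}+\tau h_s^{\mathrm{high}}=\beta_s$ for $1\le s\le t$. The difference $u[h]-u^{\mathrm{add}}$ is linear in $h$, and $x^t$ vanishes above level $t$. At $x^t$, we thus obtain
$$u^{\mathrm{nest}}=u_t^{\mathrm{low}}+\tau u_t^{\mathrm{high}}-\tau u^{\mathrm{add}}.$$
The efficiency guarantee gives $\gamma\beta_t\le u^{\mathrm{nest}}$. Since $\tau=\rho$, fairness gives $\tau u_t^{\mathrm{high}}\le u_t^{\mathrm{low}}$. Together, these prove (8) with $1$ in place of $\lambda$. By (7) and $\lambda\ge1$, the claim follows.

The coefficients of the $b_s$ in $u_t^{\mathrm{low}}$ sum to at most $\theta\beta_t$, and every $b_s^t$ is at most $1$. Therefore,
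$$u_t^{\mathrm{low}}\le\theta\beta_t+\sum_{s\le t}(\beta_s-\theta\beta_t)_+\,a_s^t.$$
Substituting this into (8) and dividing by $\beta_t$ yields
$$\gamma\le(1+\lambda)\,\theta+\sum_{s\le t}\varphi(q^{s-t})\,a_s^t,\qquad\text{where }\varphi(v):=(1+\lambda)(v-\theta)_+-\lambda\tau v.\tag{9}$$

**Summing over budgets.** Our choice of $\lambda$ ensures that $(1+\lambda)\mu=\lambda\tau$, that is,
$$\sum_{j\ge0}\varphi(q^{-j})=0.$$
Moreover, $\varphi$ is negative on $(0,\theta]$, increasing on $[\theta,1]$, and positive at $1$. So the terms of this series are positive up to some index and nonpositive afterward.

Here is where resource monotonicity enters. Fix $s$, and extend the nondecreasing sequence $(a_s^t)_t$ by setting $a_s^t=a_s^T$ for $t>T$. Let $t^*\ge s$ be the last index with $\varphi(q^{s-t^*})>0$. Then $\varphi(q^{s-t})\,(a_s^t-a_s^{t^*})\le0$ for all $t\ge s$, and hence
$$\sum_{t\ge s}\varphi(q^{s-t})\,a_s^t\le a_s^{t^*}\sum_{j\ge0}\varphi(q^{-j})=0.$$
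Since $\varphi(v)\ge-\lambda\tau v$ and $0\le a_s^t\le1$, this implies
$$\sum_{t=s}^T\varphi(q^{s-t})\,a_s^t\le\lambda\tau\sum_{t>T}q^{s-t}=\frac{\lambda\tau\,q^{s-T}}{q-1}.$$

Averaging (9) over $t=1,\dots,T$ and applying this bound to each $s$ gives
$$\gamma\le(1+\lambda)\,\theta+\frac{\lambda\tau q}{T\,(q-1)^2}.$$
Let $T\to\infty$, and then $q\downarrow1$. By (6), we conclude that $\gamma\le\tau/L=c(\tau)$. □

### B.3 Proofs of Theorems 3 and 4

We start with the guarantees. For Theorem 4, apply Theorem 1 with $\sigma=1$ and $\rho=1-\varepsilon$. For $\varepsilon\le1/e$, this gives the fraction $(1-\varepsilon)/\ln(1/\varepsilon)$.

For Theorem 3, take $x^s$ and $f$ from Appendix A with $\sigma=1$. Let $\beta_-=W_1(k_-)$ and $\beta_+=W_1(k_+)$. Uniform allocation shows that $\beta_->0$, and $\beta_+\le R\beta_-$ by assumption. On $[\beta_-,\beta_+]$, define the nondecreasing curve
$$y(\beta)=\frac1{1+\ln R}\Big(x^{\beta_-}+\int_{\beta_-}^\beta x^s\,\frac{ds}s\Big).$$
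The total weight is at most one, so $y(\beta)$ is an allocation, and it satisfies equalized odds by linearity. Its true positive rate is $\beta/(1+\ln R)$. Since $f(s)/s$ is nondecreasing, its false positive rate is at most $f(\beta)/(1+\ln R)$. By (1) and (2), we have $|y(W_1(k))|\le k$ for $k_-\le k\le k_+$. Lemma 6 gives the required schedule.

For both impossibilities, apply Lemma 7 to the two forms
$$u_1=\sum_s\beta_sa_s\quad\text{and}\quad u_2=\beta_1b_1+\sum_s(\beta_s-\beta_1)\,a_s.$$
They correspond to $h_s=0$ and to $h_s=\beta_1$ for all $s\ge1$. Here, $D=\sum_s\beta_s\le\beta_1q^T/(q-1)$, and $\operatorname{OPT}(k_t)\ge P\beta_t/D$ by (5).

Let $\varepsilon\ge0$. Suppose that, for all large $M$, the instance $I_M$ has a resource-monotone, $\varepsilon$-close schedule that achieves a $\gamma$ fraction of $\operatorname{OPT}$ at $k_1,\dots,k_T$. Take a limit profile, and abbreviate $a_s=a_s^T$. At $x^T$, we have $\beta_1(\sum_sa_s-b_1^T)=u_1-u_2\le\varepsilon D$. Thus,
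$$\sum_sa_s\le1+\frac{\varepsilon q^T}{q-1}.\tag{10}$$

On the other hand, let $U_t=\sum_{s\le t}\beta_sa_s$. Resource monotonicity and the guarantee give $U_t\ge u_1(x^t)\ge\gamma\beta_t$. Summation by parts yields
$$\sum_sa_s=\frac{U_T}{\beta_T}+\sum_{t<T}U_t\Big(\frac1{\beta_t}-\frac1{\beta_{t+1}}\Big)\ge\gamma\,\big(1+(T-1)(1-1/q)\big).$$
Combining the two bounds,
$$\gamma\le\frac{1+\varepsilon q^T/(q-1)}{1+(T-1)(1-1/q)}.\tag{11}$$

For Theorem 3, the case $R=1$ is trivial, so let $R>1$. Take $\varepsilon=0$, and let $T$ be the largest integer with $q^{T-1}<R$. We must check that $k_-=k_1$ and $k_+=k_T$ form an admissible range. Any limit of optimal equalized-odds allocations of size $k_T$ vanishes on $Z$ and satisfies $u_1=u_2$. As in (10), it has $\sum_sa_s\le1$, and hence $u_1\le\beta_T$. It follows that
$$\limsup_{M\to\infty}\frac{\operatorname{OPT}(k_T)}{\operatorname{OPT}(k_1)}\le q^{T-1}<R,$$
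so the range is admissible for all large $M$. As $q\downarrow1$, we have $(T-1)(1-1/q)\to\ln R$, and (11) gives $\gamma\le1/(1+\ln R)$.

For Theorem 4, fix $q$ and take $T=\big\lfloor\log_q\frac1{\varepsilon\ln(1/\varepsilon)}\big\rfloor$. As $\varepsilon\to0$, we have $\varepsilon q^T\to0$ and $T\sim\ln(1/\varepsilon)/\ln q$. By (11), the best guarantee $\gamma(\varepsilon)$ satisfies
$$\limsup_{\varepsilon\to0}\ \gamma(\varepsilon)\ln\frac1\varepsilon\le\frac{\ln q}{1-1/q}.$$
The right-hand side tends to $1$ as $q\downarrow1$. We proved the guarantee for the stronger fairness requirement and all instances, and the impossibility for the weaker requirement and two groups. All versions of Theorem 4 follow. □

### B.4 Proof of Proposition 5

Let $T\ge2$. Set $k_t=2\,(T^{2t}+T^t+1)\le6\,T^{2t}$ for $t=1,\dots,T$, and let $M=Tk_T$.

Group 1 consists of buckets $A_1,\dots,A_T$ and one bucket with $M$ agents labeled $-$. Bucket $A_s$ contains $T^s$ agents labeled $+$, $T^{2s}$ agents labeled $-$, and one agent labeled $\circ$. Group 2 consists of four buckets, which contain, respectively:

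- $\sum_sT^s$ agents labeled $+$;
- $\sum_sT^{2s}$ agents labeled $-$;
- one agent labeled $\circ$;
- $M$ agents labeled $-$ and $T-1$ agents labeled $\circ$.

Both groups have the same number of agents with each label, so fairness can be checked by comparing expected counts. With budget $k_t$, we can serve $A_t$ and match its counts from the first three buckets of Group 2. Hence, $\operatorname{OPT}(k_t)\ge2\,T^t$.

Consider a resource-monotone, $\rho$-fair schedule, and let $a_s$ be its allocation to $A_s$ at budget $k_T$. At this budget, Group 2's agents labeled $\circ$ receive at most $1+(T-1)k_T/M\le2$ units. By fairness, $\sum_sa_s\le2/\rho$.

At budget $k_t$, the allocation to $A_s$ is at most $a_s$. In each bucket $A_s$ with $s>t$, the fraction of agents labeled $+$ is at most $T^{-t-1}$. Therefore, Group 1's agents labeled $+$ receive at most $\sum_{s\le t}T^sa_s+6\,T^{t-1}$ units. By fairness, the total efficiency is at most $2/\rho$ times this amount. Summing over $t$ gives
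$$\sum_{t=1}^T\frac{\operatorname{eff}(x(k_t))}{\operatorname{OPT}(k_t)}\le\frac1\rho\sum_{t=1}^T\Big(\sum_{s\le t}T^{s-t}a_s+\frac6T\Big)\le\frac1\rho\Big(2\sum_sa_s+6\Big)\le\frac{10}{\rho^2}.$$
At some budget, the ratio is thus at most $10/(\rho^2T)$, which is less than $\gamma$ for large $T$. □
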